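# String Matching with the '+' Wildcard in the Presence of Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hajiaghayi, Saleh, Seddighin and Sun study string matching with the wildcards '?', '+' and '\*' in the massively parallel computation (MPC) model. With any one of these wildcards, exact matching takes near-linear sequential time. For '?' and '\*', this remains true when a constant number of mismatches is allowed. We ask whether the same holds for the repetition wildcard '+', and show that it does not, under the Orthogonal Vectors Hypothesis (OVH). For a text of length $n$ and a pattern of length $m$, we prove the following.

- **One error:** All occurrences with one mismatch, or one edit, can be found in constant MPC rounds with total time and memory $\widetilde O(n\sqrt m)$. For $m=\Theta(n)$, an exponent below $3/2$ would give a truly subcubic algorithm for triangle detection, which is currently known only through fast matrix multiplication.
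- **Two errors:** Under OVH, detecting an occurrence with two mismatches, or two edits, requires $(nm)^{1-o(1)}$ time, even over a binary alphabet.
- **Approximation:** A sequential algorithm distinguishes at most $k$ edits from more than $K$ edits in time $k^{O(1)}\,\widetilde O(n\sqrt m+nm/K^2)$. For constant $k\ge2$ and $K=\Theta(m^\kappa)$ with $\kappa\le 1/4$, this is optimal up to subpolynomial factors under OVH.

## 1 Introduction

A wildcard describes a variation that the user expects in the text. The wildcard '?' stands for one unknown character, '\*' stands for an unknown substring, and '+' lets the preceding character repeat. Hajiaghayi, Saleh, Seddighin and Sun [14] treat the three side by side. In their results '?' and '+' behave alike: both reduce to convolution, and both are solved in constant rounds with near-linear total time. The sequential near-linear algorithm for '+' is due to Backurs and Indyk [4].

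Texts also contain variations that the user does not expect. In DNA sequencing, for example, the length of a run of equal bases is often unreliable [13], which calls for '+'. A point mutation elsewhere should not make the search fail. This raises the following question.

*Which of the three wildcards can still be matched quickly when a constant number of errors is allowed?*

Two of the three cases are known. With '?', matching with $k$ mismatches takes $\widetilde O(nk)$ time [7], and matching with $k$ edits takes $\widetilde O(n\sqrt{km})$ time [3, 5]. With '\*', both take $O(nk)$ time [9, 10].

For '+', the best bound we know of, up to logarithmic factors, is the $O(nm)$ algorithm of Myers and Miller [17] for general regular expressions. This is so even for one error. Quadratic lower bounds are known for exact matching of richer regular expressions [4, 18], but they do not cover '+' patterns. The closest work on errors is by Gourdel, Driemel, Peterlongo and Starikovskaya [13]. They find occurrences at dynamic time warping distance at most one in linear time, and ask about larger distances. Their problem puts no lower bounds on run lengths, and our results do not settle it.

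**The MPC model:** We fix a constant $0<x<1$ and give each machine $\widetilde O(n^{1-x})$ memory. Machines compute locally and exchange messages between rounds, and no machine sends or receives more than its memory. In [14] the total memory is near-linear. Our MPC algorithm uses more, so we state its total memory explicitly.

### 1.1 Our Results and Techniques

Exact matching with '+' is easy because the runs of the pattern line up with consecutive runs of the text. One mismatch can break this. A substitution turns `aaaaa` into `aabaa`, which matches `aa+b+aa+`. Three runs of the pattern then sit on one run of the text, and everything after them is shifted.

This shift is available only where a long run of the text meets a suitable part of the pattern. So it cannot be postponed until the current alignment fails, as it is in the algorithm of Landau and Vishkin [16]. With one error we can still search for the place of the shift, using about $\sqrt m$ convolutions.

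**Theorem 3.1** (restated). *All starting positions of occurrences with at most one mismatch, or at most one edit, can be found deterministically in $O(1)$ MPC rounds with total time and memory $\widetilde O(n\sqrt m)$.*

Our lower bounds go through an intermediate problem, in which a chain is laid on a track and may fold at certain places. One fold can select a common neighbor of two vertices in a graph.

**Theorem 3.4** (restated). *Triangle detection in a graph with $\nu$ vertices reduces in $O(\nu^2)$ time to matching with one error, with a binary text and a pattern of length $\Theta(\nu^2)$.*

Between two folds, the chain can test whether two vectors are orthogonal. We make every other way of repairing the match expensive, which gives a gap.

**Corollary 4.3** (first part, restated). *Assume OVH. Let $m=\Theta(n^\alpha)$ and $2\le K=\Theta(m^\kappa)$, for constants $0<\alpha\le1$ and $0\le\kappa<1/2$. Distinguishing an occurrence with two mismatches from no occurrence with $K$ edits requires $(nm/K^2)^{1-o(1)}$ time.*

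For $m=\Theta(n)$ this has two consequences under OVH.

- No near-linear time algorithm approximates the least number of errors within a factor $n^{1/2-\varepsilon}$.
- An MPC algorithm with near-linear total memory and near-linear local time per round needs $n^{1-o(1)}$ rounds for two errors. With no errors, $O(1)$ rounds suffice [14].

Finally, we show that the saving of $K^2$ can be attained. Close to an alignment that is already known to be cheap, a short skip in the text or in the pattern reaches all but about $nm/K^2$ states. Only the remaining states need an exact computation.

**Theorem 5.1** (restated). *For all $1\le k\le K$, a deterministic sequential algorithm distinguishes an occurrence with $k$ edits from no occurrence with $K$ edits in time $k^{O(1)}\,\widetilde O(n\sqrt m+nm/K^2)$.*

| Errors | Total time | Lower bound |
|---|---|---|
| $0$ | $\widetilde O(n)$ [4, 14] | |
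| $1$ | $\widetilde O(n\sqrt m)$, Theorem 3.1 | triangle detection, Theorem 3.4 |
| constant $k\ge 2$ | $O(nm)$ [17] | $(nm)^{1-o(1)}$ under OVH, Corollary 4.3 |
| $2$ versus $K=m^\kappa$ edits, $0<\kappa\le 1/4$ | $\widetilde O(nm/K^2)$, Theorem 5.1 | $(nm/K^2)^{1-o(1)}$ under OVH, Corollary 4.3 |

*Table 1: Results for the '+' wildcard.*

Two gaps remain. The bounds do not meet for $\kappa>1/4$. Also, Theorem 3.4 does not exclude a speedup by fast matrix multiplication, such as the one recently found for text-to-pattern Hamming distances [20].

## 2 Preliminaries

The text $T$ has length $n$, the pattern $P$ has length $m=O(n)$, and letters are integers of $O(\log n)$ bits. We use the run-length encodings of [14].

The text has $N$ maximal *runs* of equal letters, with lengths $t_1,\dots,t_N$. The pattern has $M$ *blocks*. Block $j$ has a letter and a count $p_j\ge1$, and it is *elastic* if it contains a '+'. Adjacent blocks have different letters, and $\sum_j p_j\le m$.

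Block $j$ *accepts* a run of length $t$ if their letters agree and either $t=p_j$, or the block is elastic and $t\ge p_j$. The language $L(P)$ consists of the strings with $M$ runs whose $j$-th run is accepted by block $j$ for every $j$. We write $T(i,i']$ for the concatenation of runs $i+1,\dots,i'$, and $P(j,j']$ for blocks $j+1,\dots,j'$.

Fix the Hamming distance or the edit distance. The Hamming distance between strings of different lengths is infinite. For a string $U$ and a pattern $Q$, let $\mathrm{dist}(U,Q)$ be the least distance from $U$ to a string in $L(Q)$. Let $\Delta_H$ and $\Delta_E$ be the minimum of $\mathrm{dist}(U,P)$ over all substrings $U$ of $T$, under the two distances. Note that $\Delta_E\le\Delta_H$.

**Problem 2.1.** *Matching with $k$ errors:* Decide whether $\Delta_H\le k$ (mismatches), or whether $\Delta_E\le k$ (edits).

**Problem 2.2.** *$(k,K)$-gap matching:* Given $k\le K$, answer Yes if $\Delta_E\le k$, and No if $\Delta_E>K$.

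Our main reduction starts from a form of the Formula-Pair problem of Abboud and Bringmann [1].

**Problem 2.3.** *Formula pair:* We are given sets $A,B\subseteq\{0,1\}^d$ and a formula $\Phi(u,v)$. It has binary AND and OR gates and $|\Phi|\ge d$ leaves, each a test of the form $u_rv_r=0$. Decide whether some pair $(u,v)\in A\times B$ satisfies $\Phi$.

Orthogonal Vectors is the case in which $\Phi$ is the AND of all $d$ tests. We use OVH in its moderate-dimension form [8]: for no $\varepsilon>0$ can Orthogonal Vectors with $|A|=|B|=\nu$ be solved in time $\nu^{2-\varepsilon}d^{O(1)}$. We call the same statement for Problem 2.3, with time $\nu^{2-\varepsilon}|\Phi|^{O(1)}$, the *formula pair hypothesis*. It is implied by OVH. We assume nothing about satisfiability, and our reductions themselves are unconditional.

In the MPC model we use two kinds of primitives. Each takes $O(1)$ rounds, with total time and memory near-linear in its input size.

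- Sorting and prefix sums, and hence run-length encoding and batches of table lookups [12].
- Convolution of $0/1$ vectors. This follows from [14, Theorem 4.2] for $x\le1/2$. Repeating the same Cooley–Tukey splitting a constant number of times covers every constant $x<1$.

### 2.1 The run graph

Fix $k\ge1$ and put $c=5k+2$. The *run graph* has a vertex $(i,j)$ for all $0\le i\le N$ and $0\le j\le M$. This vertex lies in *column* $i$, in *row* $j$, and on *diagonal* $i-j$. There are four kinds of edges.

1. A *step* goes from $(i-1,j-1)$ to $(i,j)$ if block $j$ accepts run $i$. It costs $0$.
2. A *jump* goes from $(i,j)$ to any other vertex $(i',j')$ with $0\le i'-i\le c$ and $0\le j'-j\le c$. It costs $\mathrm{dist}(T(i,i'],P(j,j'])$.
3. An *entry* goes from a text position $y$ to $(i,j)$ if $j\le c$ and $y$ lies in one of the runs $i-c+1,\dots,i$. It costs $\mathrm{dist}(U,P(0,j])$, where $U$ extends from $y$ to the end of run $i$.
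4. An *exit* leaves $(i,j)$ if $j\ge M-c$. It costs the minimum of $\mathrm{dist}(U,P(j,M])$ over the prefixes $U$ of $T(i,\min(i+c,N)]$.

A *full path* consists of an entry, then steps and jumps, and then an exit. One edit changes the number of runs of a string by at most two. Hence a jump of cost $e$ changes the diagonal by at most $2e$.

**Lemma 2.4.** *If a full path from $y$ has cost $C$, then some substring $U$ starting at $y$ has $\mathrm{dist}(U,P)\le C$. Conversely, suppose $M>3k+2$ and some substring $U$ starting at $y$ has $\mathrm{dist}(U,P)\le k$. Then there is a full path from $y$ of cost at most $k$ in which every jump has positive cost.*

*Proof.* For the first claim, concatenate the strings along the path.

For the second, align $U$ with some $W\in L(P)$ using at most $k$ errors. Call a run of $W$ *intact* if it is neither the first nor the last, and the run together with its two neighboring characters is copied from $U$ without error. An intact run is aligned with a whole run of $T$, so it gives a step. Each error spoils at most three runs. Thus at most $3k+2$ runs are not intact, and at least one run is intact.

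Cut the alignment at the intact runs. Each remaining piece has at most $3k+2$ runs in $W$, and hence at most $5k+2=c$ runs in $U$. The first piece gives an entry, the last gives an exit, and the other nonempty pieces give jumps. Their costs add up to at most $k$. A jump of cost zero can be replaced by steps. ∎

Runs may be long, but small costs can be computed without expanding them. The following lemma is proved in Appendix A.

**Lemma 2.5.** *Given the run-length encodings of a string $U$ with $O(k)$ runs and a pattern $Q$ with $O(k)$ blocks, we can compute $\min(k+1,\mathrm{dist}(U,Q))$ in $k^{O(1)}$ time. The same holds for the minimum of this value over all prefixes of $U$.*

If $M\le3k+2$, an occurrence with $k$ errors has at most $c$ runs. One use of Lemma 2.5 for each starting position then solves the problem exactly. Our algorithms therefore assume $M>3k+2$.

### 2.2 Searching along diagonals

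The next lemma adapts the convolution method for extension queries with don't cares [15, 5]. There may be many different counts, but their sum is bounded.

**Lemma 2.6.** *Let $J$ be a set of rows with positive integer labels $q_j$, where $\sum_{j\in J}q_j=O(m)$. For each label $q$, let $X_q\subseteq\{1,\dots,N\}$ be a set whose membership test takes $O(1)$ time and lookups. A query $(s,j_0)$ asks for the least $j\in J$ with $j\ge j_0$ and $s+j\in X_{q_j}$.*

*After $\widetilde O(n\sqrt m)$ preprocessing, a query takes $\widetilde O(\sqrt m)$ time. A batch of $O(n)$ queries takes $O(1)$ MPC rounds, with total time and memory $\widetilde O(n\sqrt m)$.*

*Proof.* Suppose $f_q>0$ rows have label $q$. Split them, in order, into $O(\sqrt{f_q})$ groups of size $O(\sqrt{f_q})$. One convolution of a group with $X_q$ tells us, for every $s$, whether the group contains a row $j$ with $s+j\in X_q$.

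To answer a query for label $q$, make three scans:

1. Scan the group containing the first row of label $q$ that is at least $j_0$.
2. Scan the precomputed answers of the later groups.
3. Scan the first later group whose answer is positive.

This takes $\widetilde O(\sqrt{f_q})$ time. Take the minimum over all labels. By the Cauchy–Schwarz inequality, summing over the labels that occur,
$$\sum_q\sqrt{f_q}\le\Big(\sum_q qf_q\Big)^{1/2}\Big(\sum_q \frac1q\Big)^{1/2}=O(\sqrt{m\log m}).$$
This bounds both the number of convolutions and the query time. In the MPC model the convolutions run in parallel, and each scan is one batch of lookups followed by taking minima. ∎

A *segment* is a path of steps, possibly a single vertex. To *extend* a vertex is to find the longest segment that starts at it (forward) or ends at it (backward).

**Corollary 2.7.** *Extension queries can be answered within the bounds of Lemma 2.6.*

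*Proof.* We need the first block on a diagonal that rejects its run. For rejection by length, label an elastic block by $2p_j+1$ and any other block by $2p_j$. The label determines the rejected lengths. For rejection by letter, make one query for each bit position of the letters. Label a block by one plus its bit, and let $X_q$ contain the runs with the opposite bit. Take the earliest rejection, or the border of the graph if that comes first. Backward queries are symmetric. ∎

## 3 Matching with One Error

### 3.1 A constant round algorithm

**Theorem 3.1.** *Under either distance, all positions at which a substring $U$ with $\mathrm{dist}(U,P)\le1$ starts can be found deterministically in $O(1)$ MPC rounds. The total time and memory are $\widetilde O(n\sqrt m)$.*

We match a prefix of the pattern on one diagonal and a suffix on another. Where the two matches overlap, each block accepts two different runs. This leaves only two ways to pass from one diagonal to the other.

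*Proof.* Use the run graph with $k=1$. By Lemma 2.4, it suffices to find two kinds of full paths:

- paths with no jump, whose entry and exit cost at most $1$ together;
- paths with one jump of cost $1$, whose entry and exit cost $0$.

Each position has $O(1)$ entries. For each entry, only $O(1)$ exits lie within two diagonals of it. So there are $O(n)$ pairs of an entry and an exit to examine, and Lemma 2.5 gives their costs.

Fix such a pair. Extend the entry vertex forward, obtaining rows $[a,f]$ of diagonal $s$. Extend the exit vertex backward, obtaining rows $[g,b]$ of diagonal $s'$. A path with no jump exists exactly when $s=s'$ and $a\le b\le f$.

It remains to detect a jump of cost $1$ from the first segment to the second. Put $lo=\max(a,g)$ and $hi=\min(f,b)$. Such a jump starts in a row of $[lo-c,hi]$. We test directly the $O(1)$ jumps that start within $c$ rows of $lo$ or of $hi$. Any other jump starts and ends strictly between these two rows. So assume $lo<hi$, and observe that
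$$\text{every block } r\in(lo,hi] \text{ accepts both run } s+r \text{ and run } s'+r. \tag{1}$$
If $s'=s$, there is already a path with no jump. The case $|s'-s|=1$ is impossible by (1), because adjacent runs have different letters. Two cases remain.

*Case $s'=s+2$.* The error reduces the number of runs by two. So it replaces or deletes a run of length one between two runs of the same letter. Say that runs $s+r$, $s+r+1$ and $s+r+2$ merge into the run for block $r\in(lo,hi]$. By (1), block $r$ accepts two different lengths. Hence
$$\text{block } r \text{ is elastic and } t_{s+r+1}=1. \tag{2}$$
Conversely, suppose (2) holds for some $r\in(lo,hi]$. By (1), one substitution gives a jump from $(s+r-1,r-1)$ to $(s+r+2,r)$. We search for such an $r$ by Lemma 2.6, with a single label.

*Case $s'=s-2$.* The error increases the number of runs by two. So it substitutes or inserts a different letter strictly inside a run. Say that run $s+r$ splits into the runs for blocks $r$, $r+1$ and $r+2$, where $lo<r\le hi-2$. By (1), blocks $r$ and $r+2$ both accept run $s+r$, and each also accepts a shorter run. Hence
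$$\text{blocks } r \text{ and } r+2 \text{ are elastic},\qquad p_{r+1}=1,\qquad t_{s+r}\ge q_r. \tag{3}$$
Here $q_r=p_r+p_{r+2}+1$ for mismatches, and $q_r=p_r+p_{r+2}$ for edits. Conversely, for $r$ in this range, (1) and (3) give a jump of cost $1$ from $(s+r-1,r-1)$ to $(s+r,r+2)$. Since $\sum_r q_r\le3m$, Lemma 2.6 applies with $X_q=\{i:t_i\ge q\}$.

The algorithm makes one batch of $O(n)$ extension queries, then $O(n)$ local tests, and then one batch of $O(n)$ searches. ∎

### 3.2 Relation to chain placement

Both of our lower bounds use the following problem.

**Problem 3.2.** *Chain placement:* A *track* is a sequence of cells, each *closed*, *open* or *wide*. A *chain* is a sequence of links. Some links are *probes* and some are *hinges*, and no two hinges are consecutive. Find a map $\varphi$ from links to cells, called a *placement*, such that:

1. $\varphi(j+1)-\varphi(j)\in\{0,1\}$ for all consecutive links $j$ and $j+1$;
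2. no probe is mapped to a closed cell;
3. if $\varphi(j+1)=\varphi(j)$, then $j$ is a hinge and $\varphi(j)$ is wide. We call this a *fold* at $j$.

**Lemma 3.3.** *Given $K\ge1$, a track with $N'$ cells and a chain with $M'$ links, we can construct a binary text of length $\Theta(KN')$ and a pattern of length $\Theta(KM')$, in time linear in these lengths, such that:*

1. *if there is a placement with $f$ folds, then $\Delta_H\le f$;*
2. *if $\Delta_E\le K$, then there is a placement with at most $K$ folds.*

*Proof.* Put $L=K+1$. In the text, encode closed, open and wide cells by $\mathsf a^{2L}$, $\mathsf a^{3L}$ and $\mathsf a^{7L}$. Separate consecutive cells by $\mathsf b^L$.

In the pattern every block is elastic. A probe becomes an $\mathsf a$-block of count $3L$, and any other link becomes an $\mathsf a$-block of count $2L$. Between links $j$ and $j+1$ put a $\mathsf b$-block. Its count is $1$ if $j$ is a hinge, and $L$ otherwise.

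Given a placement, take the substring spanned by the cells it uses. At each fold, replace $\mathsf a^{7L}$ by $\mathsf a^{3L}\,\mathsf b\,\mathsf a^{4L-1}$. No cell has two folds, since hinges are not consecutive. The result is in $L(P)$, which proves the first claim.

For the second claim, align a substring $U$ with some $W\in L(P)$ using at most $K$ edits. Call a character *matched* if it is aligned with an equal character. Each of $U$ and $W$ has fewer than $L$ unmatched characters.

The $j$-th $\mathsf a$-run of $W$ has length at least $2L$, so it has a matched character. All its matches lie in one cell, since otherwise a whole separator $\mathsf b^L$ of $U$ would be unmatched. Call this cell $\varphi(j)$. We check the three conditions.

The map $\varphi$ is nondecreasing. It skips no cell, since all characters of a skipped cell would be unmatched.

A probe has more than $2L$ matched characters, so its cell is not closed.

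Suppose $\varphi(j)=\varphi(j+1)$. This cell contains more than $3L$ matched characters, so it is wide. The $\mathsf b$-run of $W$ between the two links is entirely unmatched. It is therefore shorter than $L$, and $j$ is a hinge. Each fold has its own unmatched $\mathsf b$-run, so there are at most $K$ folds. ∎

### 3.3 Reduction from triangle detection

**Theorem 3.4.** *Given a simple graph on $\nu$ vertices, we can construct in $O(\nu^2)$ time a binary text and a pattern, both of length $\Theta(\nu^2)$. If the graph has a triangle then $\Delta_H\le1$, and otherwise $\Delta_E>1$.*

Thus an $O(n^\gamma)$ algorithm for one error, with $\gamma\ge1$, detects triangles in $O(\nu^{2\gamma})$ time. For $\gamma<3/2$ this is truly subcubic, and it also yields truly subcubic Boolean matrix multiplication [19].

We lay out the rows of the adjacency matrix with slightly different spacings in the track and the chain. This idea comes from Indyk's reduction for Hamming distances (see [11]). We add guards that force the fold into the one pair of rows that is aligned.

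*Proof.* Let the vertices be $1,\dots,\nu$. Put
$$\alpha=4(\nu+1),\qquad\beta=4(\nu+2),\qquad G=4\nu+1,\qquad R=2\nu\beta,$$
$$a_y=2R+y\alpha,\qquad b_z=2R+(\nu+z)\beta.$$
Then $0<b_z-a_y<R$ for all vertices $y$ and $z$.

The chain has links $0,\dots,3R$. Link $0$ is a probe. For each vertex $y$, links $a_y$ and $a_y+G$ are probes, which we call *guards*. Link $a_y+2w$ is a hinge for each neighbor $w$ of $y$.

The track has cells $0,\dots,4R-1$. Cells $0,\dots,R$ are closed, except for the cells $b_z-a_y$ with $y$ adjacent to $z$. For each vertex $z$, cells $b_z-1$ and $b_z+G$ are closed. Cell $b_z+2w$ is wide for each neighbor $w$ of $z$. All other cells are open.

By Lemma 3.3 with $K=1$, it suffices to show that a placement with at most one fold exists exactly when there is a triangle.

Take such a placement. The lengths of the chain and the track force $\varphi(0)\le R$. Since link $0$ is a probe, $\varphi(0)=b_z-a_y$ for some edge $yz$. A fold before link $a_y$ would put that guard on the closed cell $b_z-1$. With no fold before link $a_y+G$, that guard would be on the closed cell $b_z+G$. So the fold is at a hinge $a_y+2w$, and the cell $b_z+2w$ is wide. Then $y,z,w$ is a triangle.

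Conversely, given a triangle $y,z,w$, set $\varphi(0)=b_z-a_y$ and fold at $a_y+2w$. We check that no guard is on a closed cell. All guards lie beyond cell $R$. Suppose the guard $a_{y'}+e$, with $e\in\{0,G\}$, lies on the cell $b_{z'}+e'$, with $e'\in\{-1,G\}$. If $f\in\{0,1\}$ folds precede it, then
$$(y'-y)\alpha-(z'-z)\beta=e'-e+f.$$
The left side is divisible by $4$, and $G\equiv1\pmod 4$. So $(e,e',f)$ is $(0,-1,1)$ or $(G,G,0)$, and both sides are zero. Since $\nu+1$ and $\nu+2$ are coprime and $|y'-y|<\nu$, we get $y'=y$. But the guard $a_y$ has $f=0$, and the guard $a_y+G$ has $f=1$. This is a contradiction. ∎

## 4 Matching with Two or More Errors

**Theorem 4.1.** *Let $(A,B,\Phi)$ be an instance of Problem 2.3 with $|A|\le|B|$ and with $\tau$ OR gates, and let $K\ge1$. For some $D=O(|\Phi|^3)$ that depends only on $\Phi$, we can construct a binary text of length $\Theta(KD|B|)$ and a pattern of length $\Theta(KD|A|)$, in time linear in these lengths, such that:*

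1. *if some pair satisfies $\Phi$, then $\Delta_H\le\tau+2$;*
2. *otherwise, $\Delta_E>K$.*

*For Orthogonal Vectors, $\tau=0$ and $D=O(d)$.*

As in the reductions of Backurs and Indyk [4], the match must change its offset somewhere, and it can do so only at a satisfying pair. Simulating formulas by alignments goes back to [2, 1]. We first describe the offset as a token moving between lanes.

Add a coordinate $u_0=v_0=1$ to all vectors. A *program* on lanes $0,\dots,h$ is a sequence of instructions of two types.

- $\mathsf{switch}(o)$, for $o<h$: a token in lane $o$ may stay, or move to lane $o+1$.
- $\mathsf{gate}(o,r)$: a token in lane $o$ is destroyed if $u_r=v_r=1$.

**Lemma 4.2.** *There is a program of length $O(|\Phi|(\tau+1))$ on lanes $0,\dots,h$, with $h=\tau+2$, that has no gates in lanes $0$ and $h$. A token starting in lane $0$ can finish only in lane $0$ or lane $h$. It can finish in lane $h$ exactly when $\Phi(u,v)$ holds.*

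*Proof.* We first build a program $\Pi(\Phi)$ on lanes $0,\dots,\tau$ by induction. A token starting in lane $0$ will be able to survive it exactly when $\Phi$ holds, and will then finish in lane $\tau$. Below, $\Phi_i$ has $\tau_i$ OR gates.

- For a leaf $u_rv_r=0$, use $\mathsf{gate}(0,r)$.
- For $\Phi_1\wedge\Phi_2$, run $\Pi(\Phi_1)$ and then $\Pi(\Phi_2)$ with its lanes shifted by $\tau_1$.
- For $\Phi_1\vee\Phi_2$, let $\mathsf{move}(S)$ consist of $\mathsf{switch}(0),\dots,\mathsf{switch}(\tau-1)$, followed by $\mathsf{gate}(o,0)$ for all $o\in\{0,\dots,\tau\}\setminus S$. Run $\mathsf{move}(\{0,\tau_1+1\})$, then $\Pi(\Phi_1)$, then $\Pi(\Phi_2)$ shifted by $\tau_1+1$, and then $\mathsf{move}(\{\tau\})$.

In the last case the two subprograms use disjoint lanes, so the token chooses which one to pass through. Each OR gate adds $O(\tau)$ instructions.

The final program is $\mathsf{switch}(0)$, then $\Pi(\Phi)$ shifted by $1$, then $\mathsf{switch}(h-1)$, and then $\mathsf{gate}(h-1,0)$. ∎

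*Proof of Theorem 4.1.* Let the program of Lemma 4.2 have $\lambda$ instructions, and let instruction $t$ refer to lane $o_t$. Put
$$z_t=(h+1)t,\qquad Z=(h+1)(\lambda+1),\qquad D=2Z+1.$$

*The track.* For $v\in B$, build a gadget of $D$ cells, at positions $0,\dots,2Z$. Positions $0$ and $Z$ are closed. Position $z_t$ is wide if instruction $t$ is a switch. It is closed if instruction $t$ is $\mathsf{gate}(o_t,r)$ and $v_r=1$. All other cells are open. Concatenate the gadgets, and add $|A|$ copies of one of them at each end. Number the cells from $0$.

*The chain.* For $u\in A$, build a gadget of $D$ links, at positions $0,\dots,2Z$. Position $z_t+o_t$ is a hinge if instruction $t$ is a switch. It is a probe if instruction $t$ is $\mathsf{gate}(o_t,r)$ and $u_r=1$. These positions increase with $t$. Hinges are not consecutive, because a switch has $o_t<h$.

Concatenate these gadgets and number their links from $0$. Add links $-Z,\dots,-1$ at the front and $h$ links at the back. Make the first $Z$ links and the last $Z$ links probes. None of them is a hinge.

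*Placements are executions of the program.* In a placement, define the *offset* at link $j$ as $(j-\varphi(j))\bmod D$. It increases by one after a fold and is otherwise unchanged.

The only stretches of $Z$ consecutive cells with no closed cell are positions $Z+1,\dots,2Z$ of the track gadgets. Thus the first $Z$ probes force offset $0$, and the last $Z$ probes force offset $h$.

Suppose the offset at position $z_t+o_t$ of a chain gadget is $o\in[0,h]$. This link lies at position $z_t+o_t-o\in[1,Z-1]$ of a track gadget. The positions $z_t$ are $h+1$ apart. So the cell is open if $o\ne o_t$, and it is the cell at position $z_t$ if $o=o_t$. This has two consequences.

- The chain may fold at this link exactly when instruction $t$ is $\mathsf{switch}(o)$.
- This link is a probe on a closed cell exactly when instruction $t$ destroys a token in lane $o$.

By induction the offset stays in $[0,h]$. Hence, for a fixed integer $e$, the instruction links of the $a$-th chain gadget lie on the $(a+e)$-th track gadget for every $a$. The offset behaves as a token that runs the program on these pairs of vectors in turn.

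The token starts in lane $0$ and must finish in lane $h$. By Lemma 4.2, one of the pairs then satisfies $\Phi$. So if no pair satisfies $\Phi$, there is no placement.

Conversely, suppose $\Phi(u,v)$ holds. The padding lets us choose $e$ so that the gadgets of $u$ and $v$ meet. Keep the token in lane $0$ before them, move it to lane $h$ inside them, and keep it there afterwards. This is a placement with $h=\tau+2$ folds. Lemma 3.3 completes the proof. ∎

**Corollary 4.3.** *Fix constants $0<\alpha\le1$, $0\le\kappa<1/2$ and $\varepsilon>0$. Consider binary instances with $m=\Theta(n^\alpha)$ and $2\le K=\Theta(m^\kappa)$.*

1. *Under OVH, no algorithm distinguishes $\Delta_H\le2$ from $\Delta_E>K$ in time $O((nm/K^2)^{1-\varepsilon})$. In particular, for any constant $k\ge2$, matching with $k$ mismatches or $k$ edits cannot be done in time $O((nm)^{1-\varepsilon})$.*
2. *Under the formula pair hypothesis, and for $\kappa>0$, no algorithm solves $(k,K)$-gap matching for all $k\le K$ in time $k^{O(1)}(nm/K^2)^{1-\varepsilon}$.*

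*Proof.* Take an instance with $|A|=|B|=\nu$. Set $n=\nu$, $m=\lceil\nu^\alpha\rceil$ and $k=\tau+2$, and take $K$ as in the statement. If $KD>m$, or if $k>K$ in the second part, then $|\Phi|=\nu^{\Omega(1)}$. Exhaustive search then takes $|\Phi|^{O(1)}$ time.

Otherwise, split $A$ into groups of size $\lceil m/(KD)\rceil$ and $B$ into groups of size $\lceil n/(KD)\rceil$, repeating vectors if necessary. Apply Theorem 4.1 to each pair of groups. This gives $O(\nu^2K^2D^2/(nm))$ instances, with texts of length $\Theta(n)$ and patterns of length $\Theta(m)$. Constructing them and running the assumed algorithm takes time
$$\nu^2\,|\Phi|^{O(1)}\left(\frac{K^2}{m}+\Big(\frac{nm}{K^2}\Big)^{-\varepsilon}\right)\le\nu^{2-\gamma}\,|\Phi|^{O(1)},$$
where $\gamma=\min(\alpha(1-2\kappa),\varepsilon)>0$. This contradicts the respective hypothesis. For the claim about constant $k$, take $\kappa=0$ and let $K$ be that constant. ∎

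## 5 Approximating the Number of Errors

In this section all distances are edit distances.

**Theorem 5.1.** *For all $1\le k\le K$, the $(k,K)$-gap matching problem can be solved deterministically in sequential time $k^{O(1)}\,\widetilde O(n\sqrt m+nm/K^2)$.*

The algorithm advances along diagonals in $k+1$ phases, in the manner of Landau and Vishkin [16]. It must also follow paths that leave a diagonal early. We do this exactly on a small set of vertices, and pay a bounded extra cost everywhere else. A quadratic saving from coarsening both inputs also appears in Chan and Rahmati's approximation of the discrete Fréchet distance [6].

### 5.1 Few vertices need an exact computation

Let $\mathrm{val}(i,j)$ be the minimum of $\mathrm{dist}(U,P(0,j])$ over the suffixes $U$ of $T(0,i]$. By concatenation:

- an entry of cost $e$ into $v$ gives $\mathrm{val}(v)\le e$;
- a step or jump of cost $e$ from $u$ to $v$ gives $\mathrm{val}(v)\le\mathrm{val}(u)+e$;
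- an exit of cost $e$ from $v$ gives $\Delta_E\le\mathrm{val}(v)+e$.

We also allow *skips*. For $i\le i'$, a skip from $(i,j)$ to $(i',j)$ deletes text and costs $t_{i+1}+\dots+t_{i'}$. For $j\le j'$, a skip from $(i,j)$ to $(i,j')$ inserts characters and costs $p_{j+1}+\dots+p_{j'}$. A skip increases $\mathrm{val}$ by at most its cost.

Let $R$ be a union of segments. A vertex $(i,j)$ is *flanked* by $R$ if both $(i-\delta,j)$ and $(i,j+\delta)$ belong to $R$ for some integer $\delta$ with $|\delta|\le c$.

**Lemma 5.2.** *Let $R$ be a union of $\rho$ segments, and let $\theta\ge1$. In time $\widetilde O(\rho+c^2(n+nm/\theta^2))$, we can list a set $Z$ of $O(c^2(n+nm/\theta^2))$ vertices with the following property. Every flanked vertex outside $Z$ is reached from $R$ by one skip of cost at most $\theta$.*

*Proof.* Call column $i$ *heavy* if $t_{i-c+1}+\dots+t_i>\theta$, where missing terms are zero. There are at most $cn/\theta$ heavy columns.

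Define the *level* of row $j$ as $\lfloor(p_1+\dots+p_j)/\theta\rfloor$. There are at most $m/\theta+1$ levels. Each is an interval of rows, and a skip between two rows of one level costs less than $\theta$.

For each heavy column and each level, find the vertex of $R$ with the smallest row in that column and level, if there is one. Put the $c$ vertices that precede it in its column into $Z$. Then do the same with rows and columns exchanged, and with $p$ and $t$ exchanged. The size of $Z$ is as claimed.

Let $v=(i,j)$ be flanked. If $\delta=0$, then $v\in R$. Suppose $\delta>0$. If column $i$ is not heavy, the skip from $(i-\delta,j)$ to $v$ costs at most $\theta$.

If column $i$ is heavy, let $(i,j^*)$ be the vertex found for this column and the level of row $j+\delta$. It exists and has $j^*\le j+\delta$, because $(i,j+\delta)\in R$. If $j^*\le j$, then rows $j^*$ and $j$ have the same level, so the skip from $(i,j^*)$ to $v$ costs less than $\theta$. Otherwise $j<j^*\le j+c$, and $v\in Z$. The case $\delta<0$ is symmetric.

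To compute $Z$, sweep over the columns. Keep the diagonals of the segments that meet the current column in a balanced search tree. Each pair of a heavy column and a level takes one search. Then sweep over the rows in the same way. ∎

### 5.2 The algorithm

If $K<8k^2$, the exact $O(nm)$ algorithm of [17] already meets the bound of Theorem 5.1. So assume $K\ge8k^2$, and put $\theta=\lfloor K/(4k)\rfloor$.

*Strip $s$* consists of the diagonals $s-2k,\dots,s+2k$. For each $s$ the algorithm keeps a *front* $F_s$. This is a set of vertices of strip $s$ in rows $\ell_s,\dots,\ell_s+c$.

> **Algorithm 1:** GapMatching
>
> **Data:** $T$, $P$, $k$ and $K$. **Result:** Yes or No.
>
> 1. For each diagonal $s$, set $\ell_s\gets0$. Let $F_s$ be the vertices of diagonal $s$ that have an entry of cost at most $k$.
> 2. Repeat the following phase $k+1$ times.
>    - (a) Extend every vertex of every front forward, and let $R$ be the union of these segments. For each nonempty $F_s$, let $r_s$ be the largest row reached from $F_s$.
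>    - (b) Compute $Z$ by Lemma 5.2. Obtain $Z'$ from $Z$ by adding, for each nonempty $F_s$, the vertices of strip $s$ whose row is within $2c$ of $\ell_s$ or of $r_s$.
>    - (c) Call a vertex a *source* if it is in $R$, or if it is flanked and not in $Z$. *Confirm* a vertex of $Z'$ if it is reached from a source by a path of steps and jumps of cost at most $k$, all of whose vertices after the first lie in $Z'$. The path may have no edges.
>    - (d) If a confirmed vertex has an exit of cost at most $k$, return Yes.
>    - (e) Replace each nonempty $F_s$ by the confirmed vertices of strip $s$ in rows $r_s+1,\dots,r_s+c$, and set $\ell_s\gets r_s$.
> 3. Return No.

*Proof of Theorem 5.1.* We first show that the answer Yes implies $\Delta_E\le K$. Initially $\mathrm{val}\le k$ on every front. Suppose $\mathrm{val}\le C$ on every front at the start of a phase. Then $\mathrm{val}\le C$ on $R$. By Lemma 5.2, $\mathrm{val}\le C+\theta$ on the sources. Hence $\mathrm{val}\le C+\theta+k$ on the confirmed vertices. So the answer Yes implies
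$$\Delta_E\le k+(k+1)(\theta+k)+k\le 2k\theta+4k^2\le K.$$

Next suppose $\Delta_E\le k$, and let $\pi$ be the full path given by Lemma 2.4. It has at most $k$ jumps. If its first vertex is on diagonal $s$, then all its vertices are in strip $s$.

We claim that after $e$ phases, either the algorithm has returned Yes, or $F_s$ contains a vertex $v$ of $\pi$ that comes after at least $e$ jumps. This holds for $e=0$.

Consider the next phase. Let $v'$ be the first vertex of $\pi$ in a row greater than $r_s$. If there is none, let $v'$ be the last vertex of $\pi$. In the first case the row of $v'$ is at most $r_s+c$. In the second case it is at least $M-c\ge r_s-c$. In both cases $v'\in Z'$.

Let $(i,j)$ be a vertex of $\pi$ between $v$ and $v'$ that is not in $Z'$. Then $\ell_s+2c<j<r_s-2c$. The segment from $F_s$ that reaches row $r_s$ starts in a row at most $\ell_s+c$. So it meets all rows from $j-c$ to $j+c$. It lies in strip $s$, so its diagonal is $i-j-\delta$ for some $\delta$ with $|\delta|\le4k<c$. It therefore contains $(i-\delta,j)$ and $(i,j+\delta)$. Thus $(i,j)$ is flanked and not in $Z$, and it is a source.

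So every vertex of $\pi$ from $v$ to $v'$ is a source or lies in $Z'$. The vertex $v$ is a source. Following $\pi$ from the last source in this range shows that $v'$ is confirmed.

If $v'$ is the last vertex of $\pi$, the algorithm returns Yes. Otherwise $v'$ lies in a row greater than $r_s$, and it joins the new front. There is a jump between $v$ and $v'$, since steps from $v$ do not go beyond row $r_s$. This proves the claim. As $\pi$ has at most $k$ jumps, the algorithm returns Yes within $k+1$ phases.

Finally we bound the running time. Step 1 takes $k^{O(1)}n$ time by Lemma 2.5. Each front has $O(k^2)$ vertices. So a phase makes $O(k^2n)$ extension queries, which take $\widetilde O(k^2n\sqrt m)$ time by Corollary 2.7.

Since $\theta=\Omega(K/k)$, the set $Z'$ has $k^{O(1)}(n+nm/K^2)$ vertices. Step (c) is a dynamic program over $Z'$ in lexicographic order. Each vertex has $O(k^2)$ incoming edges and at most one exit, and Lemma 2.5 gives their costs. Testing whether a vertex is a source takes $O(k)$ binary searches in $Z$ and in the sorted, merged segments of $R$. Summing over the $k+1$ phases gives the stated bound. ∎

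## A Computing local costs

*Proof of Lemma 2.5.* The case of an empty $Q$ is immediate. Let $Q$ have $r\ge1$ blocks, with counts $p_1,\dots,p_r$. Then $\mathrm{dist}(U,Q)$ is the minimum, over cuts $0=y_0\le y_1\le\dots\le y_r=|U|$, of the total cost of matching the $j$-th piece to the $j$-th block. In the prefix version, $y_r$ is free.

Suppose a piece has length $\ell$ and contains $h$ copies of the letter of its block, whose count is $p$. Its cost is as follows.

| | Elastic block | Other block |
|---|---|---|
| Edit distance | $\max(\ell,p)-h$ | $\max(\ell,p)-\min(h,p)$ |
| Hamming distance | $\ell-h$ if $\ell\ge p$, else $\infty$ | $\ell-h$ if $\ell=p$, else $\infty$ |

Assume the optimum is at most $k$, and choose optimal cuts with the least sum. Every piece then has $\ell-h\le k$ and $\ell\ge p-k$.

Call a piece *loose* if $\ell>p+k$. A loose piece has an elastic block and costs $\ell-h$. Partition the cuts into maximal groups connected by pieces that are not loose. We claim that every group has a cut within distance $k$ of a run boundary of $U$. Here $0$ and $|U|$ count as boundaries.

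Suppose a group has no such cut. Then each of its cuts has $k+1$ characters of one run on each side. Move all its cuts one position to the left. We check that no cost changes.

- A piece of length at most $k$ between two cuts of the group lies inside one run. It remains the same string.
- A longer piece next to a moved cut has $k+1$ equal characters at that end. Since $\ell-h\le k$, they equal the letter of its block. If both of its cuts move, it gains one such letter and loses one, so $\ell$ and $h$ are unchanged.
- If only one cut of a piece moves, the piece is loose. It gains or loses one copy of its letter and still has $\ell\ge p$, so its cost is unchanged.

The sum of the cuts has decreased, which is a contradiction. This proves the claim.

A piece that is not loose has $|\ell-p|\le k$. Write $S_j=p_1+\dots+p_j$. By the claim, every cut has the form
$$y_j=b+S_j-S_{j'}+e,$$
where $b$ is a run boundary, $0\le j'\le r$, and $|e|\le k(r+1)$. This leaves $O(k^4)$ candidates for each cut. A dynamic program over the candidates takes $k^{O(1)}$ time. It finds the optimum whenever the optimum is at most $k$, and it never returns less than the optimum. ∎
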